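\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,mathtools,booktabs,enumitem}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\Tmax}{T_\mathrm{max}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\Su}{\mathrm{Su}}
\newcommand{\Un}{\mathrm{Un}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
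\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Sharp Consistency Conditions for Shared Prior Learning\\ with Nonsmooth Data Fidelity Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shared prior learning trains an energy for image reconstruction in a mean-field optimal control problem constrained by a gradient flow.
Pinetz, Kobler, Pock and Effland proved Mosco convergence for two of their three time discretizations, for a fixed finite-dimensional family of compactly supported $C^3$ energies.
We extend this theorem to all three schemes, to a row-action scheme, and to infinite-dimensional families of nonsmooth data fidelity terms that may take the value $+\infty$.
For each scheme, we prove a uniform error estimate of optimal order, and we determine exactly how fast the slope $M_S$ and the curvature $\Lambda_S$ of the learned data fidelity term may grow with the number of steps $S$.
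For pixelwise data fidelity terms and arbitrary forward operators, the semi-implicit and the row-action scheme converge with order one without any growth restriction.
Convergence of the explicit scheme is guaranteed if and only if $\min\{M_S,\Lambda_S\}=o(S)$, and that of the Euler--Newton scheme if and only if $\Lambda_S=o(S)$.
\end{abstract}

\section{Introduction}
Image reconstruction is an \emph{inverse problem}: an image $y\in\R^n$ has to be estimated from an \emph{observation} $z\in\R^m$, which is a noisy version of $Ay$ for a \emph{forward operator} $A\in\R^{m\times n}$.
Variational methods address this task by means of an \emph{energy}
\[
\mathcal{E}(x)=\mathcal{D}(Ax,z,\xi)+\mathcal{R}(x,\theta)
\]
with a data fidelity term $\mathcal{D}$ and a regularizer $\mathcal{R}$.
In \emph{shared prior learning}, introduced by Pinetz, Kobler, Pock and Effland~\cite{PKPE}, the reconstruction is the state of the gradient flow of $\mathcal{E}$ at a stopping time $T$.
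The parameters $T$, $\xi$ and $\theta$ are trained on a combination of a supervised loss and a Wasserstein loss.
In computations, the flow is replaced by $S$ steps of an explicit, a semi-implicit or an Euler--Newton scheme.
The main theorem of that paper~\cite[Theorem~4.3]{PKPE} asserts that the explicit and the Euler--Newton training problems converge in the sense of Mosco as $S\to\infty$.

That theorem assumes that $\mathcal{D}$ and $\mathcal{R}$ are compactly supported $C^3$ functions and that $\xi$ ranges over a fixed compact subset of a Euclidean space.
These assumptions exclude several cases of interest.
Every Fr\'echet metric has a kink at the origin (Remark~\ref{rem:examples}).
The divergence learned in~\cite{PKPE} for salt-and-pepper noise takes the value $+\infty$.
Moreover, the experiments in~\cite{PKPE} combine $S=10$ with hundreds of spline knots, so it is natural to refine the class of data fidelity terms together with the time step.
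Since training is free to select the data fidelity term for which the scheme is least accurate, one then needs estimates that are uniform over the class.

Our main result, Theorem~\ref{thm:main}, has three components:
\begin{enumerate}
\item
\emph{Mosco convergence} holds for data fidelity terms that are the sum of a lower semicontinuous convex function and a function with Lipschitz gradient.
The parameter space may be infinite-dimensional and may be approximated by classes that depend on $S$.
\item
The trajectories satisfy \emph{uniform error estimates of optimal order}.
For pixelwise data fidelity terms and every $A$, the explicit scheme has order one under a bound on the slope alone.
A row-action scheme, which only evaluates scalar proximal operators, has order one even without this bound.
\item
For each scheme, we find a \emph{necessary and sufficient condition} on the growth of slope and curvature.
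If it is violated, there are problems whose discrete training loss tends to zero along a subsequence although the time-continuous minimum is positive.
\end{enumerate}
For cubic splines with bounded coefficients and mesh size $h_S$, it follows that the Euler--Newton scheme is the only one of the four that needs a coupling between $h_S$ and $S$, namely $Sh_S\to\infty$ (Corollary~\ref{cor:splines}).

Section~\ref{sec:continuous} sets up the time-continuous problem, and Section~\ref{sec:discrete} its discretizations.
The main theorem is stated in Section~\ref{sec:Mosco}, which also contains the convergence proofs.
The counterexamples are constructed in Section~\ref{sec:sharp}.

\subsection{Related Work}
The mean-field optimal control formulation of training is due to E, Han and Li~\cite{EHL}, and Thorpe and van Gennip~\cite{TvG} proved $\Gamma$-convergence of the training problem for deep residual networks.
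The closest recent work is that of Lin and Wu~\cite{LW}, who prove convergence of the training problem for unrolled forward-backward splitting, with a differential inclusion as the limit system.
Their network corresponds to the semi-implicit scheme, but it is parametrized differently, and we do not claim to recover their result.

For subgradient flows, the implicit Euler scheme has order one~\cite{Ru,NSV}; see~\cite{BS} for related schemes with a Lipschitz term.
Our estimate for the semi-implicit scheme, and Lemma~\ref{lem:energy} on which it rests, adapt the technique of Nochetto, Savar\'e and Verdi~\cite{NSV}.
For one-sided Lipschitz differential inclusions, the classical order of the explicit scheme is $\frac12$~\cite{DF,LV}.
Order one is known under a strengthened, coordinatewise one-sided Lipschitz condition~\cite{LV}, which fits $A=\Id$ but not a general $A$.
It is also known for convex piecewise linear energies with finitely many pieces, with a constant that depends on the energy~\cite{STG,SG}.
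The stability estimate behind the latter result fails for general convex energies~\cite{SG}.

We show in Lemma~\ref{lem:ridge} that such a stability estimate does hold for all sums $\sum_i\rho_i(\ip{a_i}{x})$ of convex ridge functions, with a constant that is independent of the $\rho_i$.
The idea of a Lyapunov function adapted to finitely many directions comes from the polyhedral Skorokhod problem~\cite{DI}.
The particular function and its recursively defined constants are modeled on the treatment of the polyhedral play operator in~\cite{Kr}.
The row-action scheme is the incremental proximal method of~\cite{Be,AH}.
To our knowledge, the uniform first-order estimates for the explicit and the row-action scheme, as well as the sharp conditions for Mosco convergence, are new.

\subsection{Notation}
We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and scalar product, and $\|A\|$ for the operator norm.
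The rows of $A$ are $a_1^\top,\ldots,a_m^\top$.
The gradient in the first argument is $\nabla_1$, and $\clip_B$ is the projection of $\R$ onto $[-B,B]$.
Finally, $\cC_m$ is the set of all lower semicontinuous convex functions $\phi:\R^m\to[0,\infty]$ with $\phi(0)=0$.

\subsection{Convex functions}
Let $g$ be a proper, lower semicontinuous, convex function on $\R^n$.
We use the following standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item\label{F1}
The subdifferential $\partial g$ is maximal monotone, and $\prox_g=(\Id+\partial g)^{-1}$ is $1$-Lipschitz.
If $g$ has a $\Lambda$-Lipschitz gradient, then $|\nabla g(x)-\nabla g(y)|^2\leq\Lambda\ip{\nabla g(x)-\nabla g(y)}{x-y}$~\cite[Chapter~12]{RW}.
\item\label{F2}
If $b$ is Lipschitz and $\partial g(x_0)\neq\emptyset$, then $\dot x\in-\partial g(x)-b(x)$, $x(0)=x_0$, has a unique Lipschitz solution on every interval $[0,T]$~\cite[Chapter~III]{Br}.
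\item\label{F3}
If proper, lower semicontinuous, convex functions $g^k$ $\Gamma$-converge to $g$ and $p\in\partial g(w)$, then there are $w^k\to w$ and $p^k\to p$ with $p^k\in\partial g^k(w^k)$~\cite[Theorem~12.35]{RW}.
With respect to $\Gamma$-convergence, $\cC_m$ is a compact metrizable space~\cite[Chapter~7]{RW}.
\item\label{F4}
The subdifferential of a finite sum of proper convex functions is the sum of the subdifferentials, provided there is a point $x_0$ such that each summand is either finite near $x_0$, or polyhedral and finite at $x_0$.
The chain rule holds for compositions with surjective linear maps~\cite[Theorems~23.8 and~23.9]{Ro}.
\end{enumerate}

\section{Time-continuous mean-field optimal control problems}\label{sec:continuous}
In this section, we specify the admissible energies and show that the training problem has a solution.

\subsection{Nonsmooth energies and their gradient flow}
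Fix $\Tmax>0$ and an initialization matrix $A_\init\in\R^{n\times m}$.
We consider data fidelity terms $\mathcal{D}=G+\mathcal{D}_0$, where $G$ is convex and $\mathcal{D}_0$, like $\mathcal{R}$, is differentiable in the first argument.
For given $(z,\xi,\theta)\in\R^m\times\Xi\times\Theta$, we abbreviate $x_0=A_\init z$, $\omega=1+|z|$ and
\[
g(x)=G(Ax,z,\xi),\qquad d(x)=A^\top\nabla_1\mathcal{D}_0(Ax,z,\xi),\qquad r(x)=\nabla_1\mathcal{R}(x,\theta),\qquad b=d+r.
\]
The following assumptions are in force throughout, with a constant $L>0$ independent of $(z,\xi,\theta)$.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item\label{A1}
$G(\cdot,z,\xi):\R^m\to\R\cup\{\infty\}$ is proper, lower semicontinuous and convex.
At the initial point $Ax_0$, it has a subgradient $\lambda^0$ with $|\lambda^0|\leq L\omega$.
\item\label{A2}
The maps $d$ and $r$ are $L$-Lipschitz, and $|d(x_0)|,|r(x_0)|\leq L\omega$.
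\item\label{A3}
$\Xi$ and $\Theta$ are compact metric spaces, and $G$ and $\mathcal{D}_0$ are Borel in their first two arguments.
If $(\xi^k,\theta^k)\to(\xi,\theta)$, then for each $z$ the corresponding $g^k$ $\Gamma$-converge to $g$, and $d^k\to d$ and $r^k\to r$ pointwise.
\end{enumerate}
We call $G$ \emph{pixelwise} if $G(u,z,\xi)=\sum_{i=1}^m\rho_i(u_i,z,\xi)$ with $\rho_i$ Borel in $(u_i,z)$, and we then write $g(x)=\sum_i\rho_i(\ip{a_i}{x})$.
A zero row of $A$ only contributes a constant to $g$, so in the pixelwise case we may assume $a_i\neq0$ for all $i$.
The three types of data fidelity terms proposed in~\cite{PKPE} are sums over pixels.

\begin{remark}\label{rem:examples}
The assumptions cover the following situations.
\begin{enumerate}[label=(\alph*)]
\item
The setting of~\cite{PKPE} is the case $G=0$.
The quadratic data term and the total deep variation no longer need to be truncated, since they have bounded Hessians for bounded parameters.
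\item
A \emph{Fr\'echet metric} is a sum $\sum_i\rho(u_i-z_i)$ with $\rho\geq0$ even, subadditive and vanishing exactly at $0$.
Such a $\rho$ is never differentiable at $0$, because otherwise $\rho(t)\leq k\rho(t/k)\to t\rho'(0)=0$ as $k\to\infty$.
The standard examples $|t|$, $\log(1+|t|)$ and $|t|/(1+|t|)$ are admissible here, as each differs from $|t|$ by a function with Lipschitz derivative.
\item
Let $AA_\init=\Id$, as in denoising, or for surjective $A$ with the pseudoinverse as initialization.
Then one may learn over the whole space $\Xi=\cC_m$ with $G=\phi(u-z)$, or over $\Xi=\cC_1$ with $G=\sum_i\rho(u_i-z_i)$.
Indeed, \ref{A1} holds with $\lambda^0=0$, and \ref{A3} follows from~\ref{F3} and the surjectivity of $A$.
If the observations take finitely many gray values, one copy of $\cC_1$ per gray value accommodates all \emph{generalized divergences}, including those with infinite values.
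\item
The $M$-Lipschitz members of $\cC_m$ or $\cC_1$ are admissible for all $A$ and $A_\init$, since $\Gamma$-convergence is locally uniform convergence on these sets.
\end{enumerate}
\end{remark}

Since $A^\top\lambda^0\in\partial g(x_0)$, the \emph{gradient flow}
\begin{equation}\label{eq:flow}
\dot x(t)\in-\partial g(x(t))-b(x(t)),\qquad x(0)=x_0,
\end{equation}
has a unique Lipschitz solution $x=x(\cdot,z,\xi,\theta)$ on $[0,\Tmax]$ by~\ref{F2}.
Unless stated otherwise, $C$ denotes constants depending only on $L$, $\Tmax$ and $\|A\|$.
The monotonicity of $\partial g$ gives
\[
\tfrac{\dx}{\dx t}|x-x_0|\leq2L|x-x_0|+|A^\top\lambda^0+b(x_0)|,\qquad
|x(t+h)-x(t)|\leq e^{2Lt}|x(h)-x_0|,
\]
and therefore
\begin{equation}\label{eq:speed}
|\dot x|\leq C\omega\quad\text{a.e.}
\end{equation}

\subsection{Shared prior learning}
The training data are a distribution of pairs $(\overline y,\overline z)$ of images and observations, and a distribution of pairs $(\widehat z,\widehat p)$ of observations and reference patches.
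Both have finite second moments.
For a pair $X=(\overline X,\widehat X)$ of trajectories on $[0,1]$ and $\alpha\in[0,1]$, the cost functional of~\cite{PKPE} is
\[
J(X)=\alpha\,\E\,\ell(\overline X(1,\overline z),\overline y)+(1-\alpha)\,\E\,\mathbf{W}(\mathbf{P}\widehat X(1,\widehat z),\widehat p).
\]
Here, $\ell(x,y)=(|x-y|^2+\iota^2)^{1/2}$ with $\iota\geq0$, the linear map $\mathbf{P}$ extracts patches, and $\mathbf{W}$ is the optimal transport cost, for an $\ell^p$-norm, between the empirical measures of linear features of the patches.
As an infimum of uniformly Lipschitz functions, $\mathbf{W}(\mathbf{P}x,\widehat p)$ is Lipschitz in $x$, uniformly in $\widehat p$.
Hence $J$ is Lipschitz with respect to the norm
\[
\|X\|_*=\Big(\E\max_{t\in[0,1]}|\overline X(t,\overline z)|^2+\E\max_{t\in[0,1]}|\widehat X(t,\widehat z)|^2\Big)^{1/2}.
\]
A control $\gamma=(T^\Su,T^\Un,\xi^\Su,\xi^\Un,\theta)\in\Gamma\coloneqq[0,\Tmax]^2\times\Xi^2\times\Theta$ determines the pair $X_\gamma$ with
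\[
\overline X_\gamma(t,\overline z)=x(tT^\Su,\overline z,\xi^\Su,\theta),\qquad
\widehat X_\gamma(t,\widehat z)=x(tT^\Un,\widehat z,\xi^\Un,\theta).
\]
We work with completed probability spaces, so that proximal operators and subgradients of least norm are measurable in $z$~\cite[Chapter~14]{RW}.
The same then holds for the discrete trajectories below, and for $x$, which is their pointwise limit.

\begin{theorem}[Existence of solutions]\label{thm:existence}
The map $\gamma\mapsto X_\gamma$ is continuous with respect to $\|\cdot\|_*$.
In particular, $\gamma\mapsto J(X_\gamma)$ attains its minimum on $\Gamma$.
\end{theorem}
\begin{proof}
Fix $z$, let $(\xi^k,\theta^k)\to(\xi,\theta)$, and let $x^k$ be the corresponding flows.
By~\eqref{eq:speed}, every subsequence has a further subsequence with $x^k\to y$ uniformly and $\dot x^k\rightharpoonup\dot y$ in $L^2$.
By~\ref{A2} and~\ref{A3}, $b^k(x^k)\to b(y)$ uniformly.
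Given $p\in\partial g(w)$, choose $(w^k,p^k)$ as in~\ref{F3}.
The inequality $\ip{-\dot x^k-b^k(x^k)-p^k}{x^k-w^k}\geq0$ passes to the weak limit, so that $\ip{-\dot y-b(y)-p}{y-w}\geq0$ a.e.
Letting $(w,p)$ run through a countable dense subset of the graph of $\partial g$, we infer from maximal monotonicity that $y$ solves~\eqref{eq:flow}.
By uniqueness, the whole sequence converges uniformly to $x$.
Continuity in the stopping times follows from~\eqref{eq:speed}, which also provides a square integrable majorant for dominated convergence.
\end{proof}

\section{Discretization of mean-field optimal control problems}\label{sec:discrete}
We now discretize the gradient flow and the class of data fidelity terms.

\subsection{Time stepping schemes}
Let $S\geq2L\Tmax$, $T\in[0,\Tmax]$ and $\tau=T/S$.
Each scheme starts from $x_0$, and it is stationary if $T=0$.
The first three schemes are those of~\cite{PKPE}.
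\begin{itemize}
\item
The \emph{explicit scheme} requires $G$ to be finite and reads
\[
x_{s+1}=x_s-\tau A^\top\lambda_s-\tau b(x_s),\qquad\lambda_s\in\partial G(Ax_s,z,\xi).
\]
For definiteness, $\lambda_s$ is the subgradient of least norm.
The estimates hold for any choice.
\item
The \emph{semi-implicit scheme} reads
\[
x_{s+1}=\prox_{\tau g}\big(x_s-\tau r(x_s)-\tau d(x_{s+1})\big).
\]
The right-hand side is a contraction in $x_{s+1}$, so the step is well-defined.
\item
The \emph{Euler--Newton scheme} requires $G$ and $\mathcal{D}_0$ to be $C^2$ in the first argument.
With $f=\nabla g+d$, it reads
\[
y_s=x_s-\tau r(x_s),\qquad x_{s+1}=y_s-\tau\big(\Id+\tau Df(y_s)\big)^{-1}f(y_s).
\]
\item
The \emph{row-action scheme} requires $G$ to be pixelwise.
It sets $u_0=x_s-\tau b(x_s)$ and $x_{s+1}=u_m$, where
\[
u_i=\prox_{\tau\rho_i(\ip{a_i}{\cdot})}(u_{i-1})
=u_{i-1}+\frac{\prox_{\tau|a_i|^2\rho_i}(\ip{a_i}{u_{i-1}})-\ip{a_i}{u_{i-1}}}{|a_i|^2}\,a_i.
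\]
\end{itemize}
In~\cite{PKPE}, the semi-implicit scheme is reserved for denoising because its step has no closed form for general $A$.
The row-action scheme only needs scalar proximal operators, and the two schemes agree if $\mathcal{D}_0=0$ and the rows of $A$ are orthogonal.

\subsection{Discrete classes of data fidelity terms}\label{sub:classes}
With $S$ steps, the parameter $\xi$ is learned in a set $\Xi_S\subset\Xi$ whose members meet the requirement of the chosen scheme.
We assume:
\begin{enumerate}[label=(A\arabic*),leftmargin=3em,start=4]
\item\label{A4}
Every $\xi\in\Xi$ is the limit of a sequence $\xi^S\in\Xi_S$.
For all $z$ and $\xi\in\Xi_S$, the function $G(\cdot,z,\xi)$ is $M_S$-Lipschitz and has a $\Lambda_S$-Lipschitz gradient.
\end{enumerate}
Here, the \emph{slope} $M_S$ and the \emph{curvature} $\Lambda_S$ lie in $[1,\infty]$, and the value $\infty$ means that no condition is imposed.
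In particular, $\Xi_S=\Xi$ always satisfies~\ref{A4}.

The main example is the spline parametrization of~\cite{PKPE}, which we extend to the whole real line.
Let $\Xi$ consist of the even $M$-Lipschitz members of $\cC_1$, and let $G=\sum_i\rho(u_i-z_i)$.
Given mesh sizes $h_S\to0$, the \emph{spline class} $\Xi_S$ consists of all $\rho$ with $\rho(0)=0$ and
\begin{equation}\label{eq:spline}
\rho'(t)=\sum_{j\in\Z}\xi_j\varphi\big(\tfrac{t}{h_S}-j\big),\qquad \xi_{-j}=-\xi_j,\qquad\xi_{j-1}\leq\xi_j\leq M.
\end{equation}
Here, $\varphi$ is the cardinal cubic B-spline with support $[-2,2]$.
The integer translates of a B-spline sum to one, so $|\rho'|\leq M$ and $0\leq\rho''\leq M/h_S$.
To approximate $\rho\in\Xi$, let $\xi_j$ be the mean of $\rho'$ over $[(j-\frac12)h_S,(j+\frac12)h_S]$.
The resulting derivatives converge to $\rho'$ boundedly and almost everywhere.
Thus \ref{A4} holds with $M_S=\max\{1,M\sqrt m\}$ and $\Lambda_S=\max\{1,M/h_S\}$.

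\subsection{Discretized training problems}
Let $\Gamma_S=[0,\Tmax]^2\times\Xi_S^2\times\Theta$.
For $\gamma\in\Gamma_S$, let $X^S_\gamma$ be the pair of piecewise affine trajectories on $[0,1]$ that take the value $x_s$ at $t=s/S$, computed with the parameters $(T^\Su,\xi^\Su,\theta)$ and $(T^\Un,\xi^\Un,\theta)$, respectively.
The discrete training problem is to minimize $J(X^S_\gamma)$ over $\Gamma_S$.
Controls for which this quantity is undefined are discarded.
In the convergent cases, Theorem~\ref{thm:main} shows that there are no such controls for large $S$.

\section{Consistency of discretization}\label{sec:Mosco}
In this section, we state the main theorem, deduce the convergence of minimizers, and prove the error estimates.
As in~\cite{PKPE}, let $\mathbb{L}$ be the product of the two $L^2$-spaces over $(0,1)\times\R^m$ formed with the Lebesgue measure and the laws of $\overline z$ and $\widehat z$.
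We define on $\mathbb{L}$
\[
\cJ^S(X)=\begin{cases}J(X^S_\gamma)&\text{if }X=X^S_\gamma\text{ for some }\gamma\in\Gamma_S,\\+\infty&\text{otherwise},\end{cases}
\qquad
\cJ(X)=\begin{cases}J(X_\gamma)&\text{if }X=X_\gamma\text{ for some }\gamma\in\Gamma,\\+\infty&\text{otherwise}.\end{cases}
\]

\begin{definition}[Mosco convergence~\cite{Mo}]
The functionals $\cJ^S$ \emph{Mosco converge} to $\cJ$ if two conditions hold for each $X\in\mathbb{L}$.
First, $\cJ(X)\leq\liminf_S\cJ^S(X^S)$ whenever $X^S\rightharpoonup X$.
Second, $\cJ(X)\geq\limsup_S\cJ^S(X^S)$ for some sequence $X^S\to X$.
\end{definition}

To each scheme we assign a rate $\varepsilon_S$ and a growth condition:
\begin{center}
\begin{tabular}{cllll}
\toprule
case&scheme&$G$&rate $\varepsilon_S$&growth condition\\
\midrule
1&semi-implicit&arbitrary&$1/S$&none\\
2&row-action&pixelwise&$1/S$&none\\
3&explicit&pixelwise&$M_S/S$&$\min\{M_S,\Lambda_S\}=o(S)$\\
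4&explicit&arbitrary&$M_S/\sqrt S$&$\min\{M_S^2,\Lambda_S\}=o(S)$\\
5&Euler--Newton&arbitrary&$\Lambda_S/S$&$\Lambda_S=o(S)$\\
\bottomrule
\end{tabular}
\end{center}
In cases 3 and 4, the rate is replaced by $\varepsilon_S=1/S$ for those $S$ that satisfy
\begin{equation}\label{eq:CFL}
\Tmax\|A\|^2\Lambda_S\leq S.
\end{equation}
With this convention, each growth condition implies $\varepsilon_S\to0$.

\begin{theorem}[Mosco convergence]\label{thm:main}
Assume \ref{A1}--\ref{A4}. In each of the five cases, the following holds.
\begin{enumerate}[label=(\roman*)]
\item\label{i}
There are $C,c_*>0$ with the following property.
If $\varepsilon_S\leq c_*$, then the scheme is well-defined for all $z\in\R^m$ and $(T,\xi,\theta)\in[0,\Tmax]\times\Xi_S\times\Theta$, and the piecewise affine function $Y$ with $Y(s\tau)=x_s$ satisfies
\begin{equation}\label{eq:error}
\max_{t\in[0,T]}|Y(t)-x(t)|\leq C\varepsilon_S(1+|z|).
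\end{equation}
The constants depend only on $L$, $\Tmax$ and $\|A\|$ in cases 1, 4 and 5, and only on $L$, $\Tmax$ and $A$ in cases 2 and 3.
\item\label{ii}
If $\varepsilon_S\to0$, and in particular if the growth condition holds, then $\cJ^S$ Mosco converges to $\cJ$ in $\mathbb{L}$.
\item\label{iii}
Let $M_S,\Lambda_S\to\infty$ be any sequences that violate the growth condition.
Then there is a problem satisfying \ref{A1}--\ref{A4} with these sequences and $n=m\leq2$ for which
\[
\liminf_{S\to\infty}\,\inf\cJ^S=0<\min\cJ
\]
and $\cJ^S$ does not Mosco converge to $\cJ$.
In cases 3 and 5, its data fidelity terms are pixelwise.
\end{enumerate}
\end{theorem}

The theorem of~\cite{PKPE} is part~\ref{ii} for the explicit and the Euler--Newton scheme with $G=0$, $\Xi_S=\Xi$ and $M_S=\Lambda_S=1$.
The rates in the table are attained (Section~\ref{sub:rates}).
For splines, parts~\ref{i} and~\ref{ii} and the example in Section~\ref{sub:EN} give the following statement.

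\begin{corollary}\label{cor:splines}
Consider the spline classes~\eqref{eq:spline} with fixed $M>0$ and $h_S\to0$.
For the explicit, the semi-implicit and the row-action scheme, $\cJ^S$ Mosco converges to $\cJ$, and the error in~\eqref{eq:error} is $O((1+|z|)/S)$ uniformly in $h_S$.
For the Euler--Newton scheme, Mosco convergence holds for all problems if and only if $Sh_S\to\infty$.
\end{corollary}

We prove parts~\ref{i} and~\ref{ii} at the end of this section and part~\ref{iii} in Section~\ref{sec:sharp}.
Note that~\eqref{eq:error} and the finiteness of the second moments imply
\begin{equation}\label{eq:uniform}
\sup_{\gamma\in\Gamma_S}\|X^S_\gamma-X_\gamma\|_*=O(\varepsilon_S).
\end{equation}
We first draw the consequence for minimizers.

\begin{theorem}[Convergence of minimizers]\label{thm:minimizers}
Let $\varepsilon_S\to0$, and let $X^S$ satisfy $\cJ^S(X^S)-\inf\cJ^S\to0$.
Then $\inf\cJ^S\to\min\cJ$, and every subsequence of $(X^S)$ has a further subsequence that converges with respect to $\|\cdot\|_*$ to a minimizer of $\cJ$.
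If $\Xi_S=\Xi$, then $|\inf\cJ^S-\min\cJ|=O(\varepsilon_S)$.
\end{theorem}
\begin{proof}
The set $\{X_\gamma:\gamma\in\Gamma\}$ is compact with respect to $\|\cdot\|_*$ by Theorem~\ref{thm:existence}, and its distance from $X^S$ tends to zero by~\eqref{eq:uniform}.
Hence every subsequence has a further subsequence $X^{S_k}\to X$.
The $\liminf$--inequality and a recovery sequence for a minimizer of $\cJ$ give
\[
\cJ(X)\leq\liminf_k\cJ^{S_k}(X^{S_k})\leq\limsup_S\,\inf\cJ^S\leq\min\cJ.
\]
This proves the first two claims.
The last one follows from~\eqref{eq:uniform} and the Lipschitz continuity of $J$.
\end{proof}

The error estimates rest on three lemmas.
From now on, $z$, $\xi$, $\theta$ and $T>0$ are fixed, and $x$ solves~\eqref{eq:flow}.

\begin{lemma}\label{lem:energy}
Let $Y:[0,T]\to\R^n$ be Lipschitz with $Y(0)=x_0$.
Suppose that $\dot Y=-q-b(Y)+\eta$ a.e., where $\eta\in L^2$ and, for some nonnegative $E\in L^1$,
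\begin{equation}\label{eq:epsSub}
g(y)\geq g(Y(t))+\ip{q(t)}{y-Y(t)}-E(t)\qquad\text{for all }y\in\R^n.
\end{equation}
Then $\max_t|Y-x|\leq C\big(\|\eta\|_{L^2}+\|E\|_{L^1}^{1/2}\big)$.
\end{lemma}
\begin{proof}
Let $e=Y-x$ and $p=-\dot x-b(x)\in\partial g(x)$.
Then $\ip{p}{e}\leq g(Y)-g(x)\leq\ip{q}{e}+E$, and thus $\frac12\frac{\dx}{\dx t}|e|^2\leq E+2L|e|^2+|\eta||e|$.
Gronwall's inequality gives the claim.
\end{proof}

The square root in Lemma~\ref{lem:energy} is the source of the order $\frac12$ for the explicit scheme.
For pixelwise $G$, it can be avoided by replacing $|e|^2$ with a function adapted to the rows of $A$.
Let $\mathcal{F}$ be the finite family of subspaces spanned by subsets of $\{a_1,\ldots,a_m\}$, including $\{0\}$.
Let $Q_F$ be the orthogonal projection onto $F^\perp$, and put $\widehat a_i=a_i/|a_i|$.
We define
\[
\sigma=\min\{|Q_F\widehat a_i|:F\in\mathcal{F},\ a_i\notin F\}\in(0,1],\qquad
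c_0=0,\qquad c_{k+1}=c_k+\sigma^{-2}\Big(1+\sqrt{(1-\sigma^2)c_k}\Big)^2,
\]
and $K(A)=\sqrt{c_{\rank A}}\geq1$.
If the rows are orthogonal, as in denoising, inpainting and demosaicing, then $\sigma=1$ and $K(A)=\sqrt m$.

\begin{lemma}\label{lem:ridge}
Let $G$ be pixelwise, let $\delta>0$, and let $Y:[0,T]\to\R^n$ be Lipschitz with $Y(0)=x_0$.
Suppose that for a.e.\ $t$ there are points $w_0,\ldots,w_m$ with $|w_i-Y(t)|<\delta$ and numbers $\mu_i\in\partial\rho_i(\ip{a_i}{w_i})$, $1\leq i\leq m$, such that
\[
\dot Y(t)=-\sum_{i=1}^m\mu_ia_i-b(w_0).
\]
Then $\max_t|Y-x|\leq CK(A)\delta$.
\end{lemma}
\begin{proof}
\emph{Step 1: multipliers for the flow.}
Let $t_i=\ip{a_i}{x_0}$, so that $\lambda_i^0\in\partial\rho_i(t_i)$.
On each side of $t_i$ on which $\rho_i$ is identically $+\infty$, replace $\rho_i$ by $\rho_i(t_i)+\lambda_i^0(\cdot-t_i)$.
The resulting function $\widetilde\rho_i$ is convex and finite near $t_i$, and $\rho_i$ is the sum of $\widetilde\rho_i$ and the convex indicator function of a closed interval containing $t_i$.
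Therefore \ref{F4} applies to $g$.
It shows that for a.e.\ $t$ there are $\lambda_i\in\partial\rho_i(\ip{a_i}{x(t)})$ with $\dot x=-\sum_i\lambda_ia_i-b(x)$.

\emph{Step 2: the Lyapunov function.}
Let $e=Y-x$ and
\[
V(t)=\max_{F\in\mathcal{F}}V_F(t),\qquad V_F(t)=|Q_Fe(t)|^2+c_{\dim F}\,\delta^2.
\]
The function $V$ is Lipschitz, $V\geq V_{\{0\}}=|e|^2$, and $V(0)=K(A)^2\delta^2$.
Fix $t\in(0,T)$ at which $V$, $Y$ and $x$ are differentiable and both differential equations hold.
Let $F$ attain the maximum at $t$, and put $k=\dim F$ and $q=Q_Fe(t)$.
Since $V-V_F$ has a minimum at $t$, we have
\begin{equation}\label{eq:Vdot}
\dot V=2\ip{q}{\dot e}=-2\sum_{i=1}^m(\mu_i-\lambda_i)\ip{a_i}{q}-2\ip{b(w_0)-b(x)}{q}.
\end{equation}

\emph{Step 3: each term $(\mu_i-\lambda_i)\ip{a_i}{q}$ is nonnegative.}
If $a_i\in F$, then $\ip{a_i}{q}=0$.
Otherwise, $F'=F+\R a_i$ belongs to $\mathcal{F}$, and $V_F\geq V_{F'}$ gives
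\[
\frac{\ip{\widehat a_i}{q}^2}{|Q_F\widehat a_i|^2}=|Q_Fe|^2-|Q_{F'}e|^2\geq(c_{k+1}-c_k)\delta^2.
\]
By the definitions of $\sigma$ and $c_{k+1}$, it follows that $|\ip{\widehat a_i}{q}|\geq\delta+\sqrt{(1-\sigma^2)c_k}\,\delta$.
On the other hand, $V_F\geq V_{\{0\}}$ gives $|e-q|^2=|e|^2-|q|^2\leq c_k\delta^2$.
The vector $e-q$ lies in $F$, and the component of $\widehat a_i$ in $F$ has length at most $\sqrt{1-\sigma^2}$.
Hence
\[
|\ip{\widehat a_i}{w_i-x}-\ip{\widehat a_i}{q}|\leq|w_i-Y|+|\ip{\widehat a_i}{e-q}|<\delta+\sqrt{(1-\sigma^2)c_k}\,\delta\leq|\ip{\widehat a_i}{q}|.
\]
Thus $\ip{a_i}{w_i}-\ip{a_i}{x}$ is nonzero and has the sign of $\ip{a_i}{q}$.
The claim of this step now follows from the monotonicity of $\partial\rho_i$.

Consequently, \eqref{eq:Vdot} yields $\dot V\leq4L(|e|+\delta)|e|\leq6LV+2L\delta^2$ a.e., and Gronwall's inequality completes the proof.
\end{proof}

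The last lemma prevents large substeps of the row-action scheme from cancelling each other.
No bound on $w$ is assumed.

\begin{lemma}\label{lem:sweep}
Let all rows of $A$ be nonzero.
There is a constant $K'(A)$ such that $|\nu|\leq K'(A)(|A^\top\nu|+|\beta|)$ whenever $\nu,\beta\in\R^m$ and $w\in\R^n$ satisfy
\[
\nu_i\Big(\ip{a_i}{w}-\sum_{j\leq i}\nu_j\ip{a_i}{a_j}+\beta_i\Big)\geq0\qquad\text{for }i=1,\ldots,m.
\]
\end{lemma}
\begin{proof}
Otherwise, homogeneity and compactness provide such triples $(\nu^k,\beta^k,w^k)$ with $\beta^k\to0$ and $\nu^k\to\nu$, where $|\nu|=1$ and $A^\top\nu=0$.
For large $k$, the entry $\nu_i^k$ has the sign of $\nu_i$ whenever $\nu_i\neq0$.
Hence, for all $i$,
\[
\nu_i\Big(\ip{a_i}{w^k}-\sum_{j\leq i}\nu^k_j\ip{a_i}{a_j}+\beta^k_i\Big)\geq0.
\]
When we sum over $i$, the vector $w^k$ drops out because $A^\top\nu=0$.
In the limit we obtain the contradiction
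\[
0\geq\sum_i\sum_{j\leq i}\nu_i\nu_j\ip{a_i}{a_j}=\tfrac12|A^\top\nu|^2+\tfrac12\sum_i\nu_i^2|a_i|^2>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\ref{i} and~\ref{ii}]
Write $v_s=(x_{s+1}-x_s)/\tau$.
For the semi-implicit and the explicit scheme, we will specify $p_s\in\partial g(x_s)$ and put
\[
E_s=\ip{p_{s+1}-p_s}{x_{s+1}-x_s}\geq0.
\]
The function $y\mapsto g(y)-g(x_s)-\ip{p_s}{y-x_s}$ is convex and nonnegative, vanishes at $x_s$, and is at most $E_s$ at $x_{s+1}$.
It is therefore at most $E_s$ on the segment between these points.
Thus~\eqref{eq:epsSub} holds on $[s\tau,(s+1)\tau]$ with $E=E_s$ and $q=p_s$, and by symmetry also with $q=p_{s+1}$.
We use $q=p_s$ for the explicit and $q=p_{s+1}$ for the semi-implicit scheme.
Both schemes evaluate $d$ and $r$ at endpoints of the segment, so $|\eta|\leq2L\tau|v_s|$.
Lemma~\ref{lem:energy} then gives
\begin{equation}\label{eq:apost}
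\max_t|Y-x|\leq C\tau\max_s|v_s|+C\Big(\tau\sum_{s=0}^{S-1}E_s\Big)^{1/2}.
\end{equation}

\paragraph{Semi-implicit scheme}
For $s\geq0$, let $b_s=d(x_{s+1})+r(x_s)$ and $p_{s+1}=-v_s-b_s\in\partial g(x_{s+1})$.
We extend this relation to $s=-1$ by setting $p_0=A^\top\lambda^0$, $b_{-1}=b(x_0)$ and $v_{-1}=-p_0-b_{-1}$.
Then $|v_{-1}|\leq C\omega$ and $|b_s-b_{s-1}|\leq\tau L(|v_s|+|v_{s-1}|)$ for $s\geq0$, whence
\begin{equation}\label{eq:implicitE}
0\leq\frac{E_s}{\tau}\leq\ip{v_{s-1}-v_s}{v_s}+\tau L(|v_s|+|v_{s-1}|)|v_s|.
\end{equation}
This implies $(1-\tau L)|v_s|\leq(1+\tau L)|v_{s-1}|$.
Since $\tau L\leq\frac12$, we get $|v_s|\leq C\omega$.
Inserting this bound and $\ip{v_{s-1}-v_s}{v_s}\leq\frac12(|v_{s-1}|^2-|v_s|^2)$ into~\eqref{eq:implicitE} and summing, we find $\sum_sE_s\leq C\tau\omega^2$.
By~\eqref{eq:apost}, the error is at most $C\tau\omega$.

\paragraph{Explicit scheme}
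Here $p_s=A^\top\lambda_s$ and $v_s=-p_s-b(x_s)$, which also defines $v_S$.
Suppose first that~\eqref{eq:CFL} holds.
Then $\nabla g$ is $\tau^{-1}$-Lipschitz, and \ref{F1} gives $|p_{s+1}-p_s|^2\leq E_s/\tau$.
Hence $|v_s-(p_{s+1}-p_s)|^2\leq|v_s|^2-E_s/\tau$.
The vector on the left differs from $v_{s+1}$ by at most $2L\tau|v_s|$, so
\[
|v_{s+1}|^2\leq(1+2L\tau)^2|v_s|^2-E_s/\tau.
\]
As $|v_0|\leq C\omega$ by~\ref{A1} and~\ref{A2}, we obtain $|v_s|\leq C\omega$ and $\sum_sE_s\leq C\tau\omega^2$.
By~\eqref{eq:apost}, the error is at most $C\tau\omega$.

Now assume only that $M_S<\infty$.
Then $|p_s|\leq\|A\|M_S$ and $|v_s|\leq\|A\|M_S+2L\omega+2L|x_s-x_0|$.
The discrete Gronwall inequality gives $|v_s|\leq CM_S\omega$, and hence $E_s\leq C\tau M_S^2\omega$.
By~\eqref{eq:apost}, the error is at most $C\sqrt\tau M_S\omega$, which settles case~4.
If $G$ is pixelwise, then Lemma~\ref{lem:ridge} applies with $w_0=\dots=w_m=x_s$ and $\delta=C\tau M_S\omega$.
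It bounds the error by $CK(A)\tau M_S\omega$, which settles case~3.

\paragraph{Row-action scheme}
In this paragraph, $C$ may depend on $A$.
The $i$-th proximal operator is $1$-Lipschitz and maps $x_0+\tau\lambda_i^0a_i$ to $x_0$.
Hence $|u_i-x_0|\leq|u_{i-1}-x_0|+\tau|\lambda_i^0||a_i|$, and the first sweep gives $|v_0|\leq C\omega$.
The map $x_s\mapsto x_{s+1}$ does not depend on $s$ and is $(1+2L\tau)$-Lipschitz.
Therefore $|v_s|\leq C\omega$ and $|b(x_s)|\leq C\omega$ for all $s$.

In the sweep starting from $x_s$, we have $u_i=u_{i-1}-\tau\mu_ia_i$ with $\mu_i\in\partial\rho_i(\ip{a_i}{u_i})$, and $v_s=-A^\top\mu-b(x_s)$.
Put $\nu=\mu-\lambda^0$.
Then $|A^\top\nu|\leq C\omega$, and monotonicity gives $\nu_i\ip{a_i}{u_i-x_0}\geq0$.
After division by $\tau$, this is the hypothesis of Lemma~\ref{lem:sweep} with
\[
w=\frac{u_0-x_0}{\tau},\qquad\beta_i=-\sum_{j\leq i}\lambda_j^0\ip{a_i}{a_j}.
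\]
We conclude that $|\mu|\leq C\omega$.
Thus $x_s$ and all $u_i$ lie within distance $C\tau\omega$ of $Y(t)$ for $t\in[s\tau,(s+1)\tau]$.
Lemma~\ref{lem:ridge} with $w_0=x_s$ and $w_i=u_i$ for $i\geq1$ bounds the error by $C\tau\omega$.

\paragraph{Euler--Newton scheme}
The maps $f$ and $r$ are Lipschitz with constant $\Lambda=\|A\|^2\Lambda_S+L$.
Choose $c_*$ so small that $\varepsilon_S\leq c_*$ implies $\tau\Lambda\leq\frac1{20}$.
Then $\Id+\tau Df(y_s)$ is invertible, and
\[
v_s=-r(x_s)-f(y_s)-Df(y_s)(x_{s+1}-y_s).
\]
On $[s\tau,(s+1)\tau]$, each of the vectors $Y-x_s$, $Y-y_s$ and $x_{s+1}-y_s$ has length at most $\tau(|v_s|+|r(x_s)|)$.
Moreover, $|r(x_s)|\leq L\omega+L|Y-x_0|+\frac12|v_s|$.
The residual $\eta=\dot Y+\nabla\mathcal{E}(Y)=\dot Y+f(Y)+r(Y)$ therefore satisfies
\begin{equation}\label{eq:residual}
|\eta|\leq3\tau\Lambda(|v_s|+|r(x_s)|)\leq5\tau\Lambda\big(|\dot Y|+L\omega+L|Y-x_0|\big).
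\end{equation}
Let $N=\omega^2+|Y-x_0|^2$.
Since $5\tau\Lambda\leq\frac14$, Young's inequality gives
\[
\tfrac{\dx}{\dx t}\mathcal{E}(Y)=\ip{\eta-\dot Y}{\dot Y}\leq-\tfrac12|\dot Y|^2+CN.
\]
By~\ref{A1} and~\ref{A2}, there is a constant $C_1=C_1(L,\|A\|)$ with
\[
\mathcal{E}(Y)-\mathcal{E}(x_0)\geq\ip{A^\top\lambda^0+b(x_0)}{Y-x_0}-L|Y-x_0|^2\geq-C_1N.
\]
Thus $W=\mathcal{E}(Y)-\mathcal{E}(x_0)+(C_1+1)N$ satisfies $W\geq N$, $W(0)\leq C\omega^2$ and $\dot W\leq-\frac14|\dot Y|^2+CW$.
It follows that $N\leq C\omega^2$ and $\|\dot Y\|_{L^2}\leq C\omega$.
Now~\eqref{eq:residual} gives $\|\eta\|_{L^2}\leq C\tau\Lambda_S\omega$.
Lemma~\ref{lem:energy} with $q=\nabla g(Y)$ and $E=0$ settles case~5.
This proves~\ref{i}, and with it~\eqref{eq:uniform}.

\paragraph{$\liminf$--inequality}
Let $\varepsilon_S\to0$ and $X^S\rightharpoonup X$ in $\mathbb{L}$.
We may assume that the lower limit of $\cJ^S(X^S)$ is finite, and we pass to a subsequence that attains it.
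Then $X^S=X^S_{\gamma^S}$ with $\gamma^S\in\Gamma_S$, and $\gamma^S\to\gamma$ along a further subsequence.
By~\eqref{eq:uniform} and Theorem~\ref{thm:existence},
\begin{equation}\label{eq:triangle}
\|X^S_{\gamma^S}-X_\gamma\|_*\leq O(\varepsilon_S)+\|X_{\gamma^S}-X_\gamma\|_*\to0.
\end{equation}
The norm $\|\cdot\|_*$ dominates that of $\mathbb{L}$, so $X=X_\gamma$.
The continuity of $J$ gives $\cJ^S(X^S)\to\cJ(X)$ along the subsequence.

\paragraph{$\limsup$--inequality}
If $\cJ(X)=\infty$, the constant sequence is a recovery sequence.
If $X=X_\gamma$, then \ref{A4} provides $\gamma^S\in\Gamma_S$ with $\gamma^S\to\gamma$, and $X^S_{\gamma^S}$ is a recovery sequence by~\eqref{eq:triangle}.
\end{proof}

\section{Sharpness results}\label{sec:sharp}
In this section, we prove Theorem~\ref{thm:main}\,\ref{iii} and the necessity in Corollary~\ref{cor:splines}.
We then show that the rates are attained.

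\paragraph{General setting}
In all examples, $\alpha=1$, $\iota=0$, $\mathcal{D}_0=0$, $A=\Id$, and $\Theta$ is a single point.
The discrete controls have $T^\Su=\Tmax$ and $T^\Un=0$.
We show that $\min\cJ>0$, and we construct uniformly bounded discrete trajectories $X^S$ with $\cJ^S(X^S)\to0$ along a subsequence.
A further subsequence converges weakly in $\mathbb{L}$, so the $\liminf$--inequality fails at its limit.

Multiplying the energy by a positive constant and dividing the stopping time by the same constant changes neither $X_\gamma$ nor $X^S_\gamma$.
It multiplies slope and curvature by that constant.
Hence it suffices to respect the bounds $M_S$ and $\Lambda_S$ up to a fixed factor.

\subsection{Explicit scheme}\label{sub:explicit}
We take $A_\init=\Id$, $\Xi=\cC_m$ and $G=\phi(u-z)$.
The class $\Xi_S$ consists of all finite members of $\cC_m$ that obey the bounds $M_S$ and $\Lambda_S$.
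To verify~\ref{A4}, let $H(u)=\frac12|u|^2$ for $|u|\leq1$ and $H(u)=|u|-\frac12$ otherwise.
The infimal convolution of $\phi\in\cC_m$ with $kH$ lies in $\cC_m$, has slope and curvature at most $k$, and increases to $\phi$ as $k\to\infty$.
Thus we may take $k=\min\{M_S,\Lambda_S,S\}$.

\paragraph{Pixelwise data fidelity terms}
If the condition of case~3 fails, then $M_S,\Lambda_S\geq cS$ along a subsequence, for some $c>0$.
Let $n=m=1$, $\overline z=0$, $\mathcal{R}(x)=-x$ and $\Tmax=1$.
Since $0\in\partial\phi(0)$, monotonicity shows that every flow satisfies $|x(t)|\leq1$.

For $q\in[1,2]$, the recursion $x_{s+1}=\frac1S-qx_s$ with $x_0=0$ has the solution
\[
x_s=\frac{1-(-q)^s}{S(1+q)}.
\]
If $S\geq5$, then $|x_S|<2$ for $q=1$ and $|x_S|>2$ for $q=2$.
Choose $q$ with $|x_S|=2$.
Then $|x_s|\leq\frac{1+q^S}{S(1+q)}\leq3$ for all $s\leq S$.
Consequently, $(x_s)$ is the explicit trajectory for the function $\phi\in\cC_1$ with $\phi'=(1+q)S\clip_3$.
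Its slope is at most $9S$ and its curvature at most $3S$.
Along a further subsequence, $x_S\in\{-2,2\}$ is constant, and we take this value as the ground truth $\overline y$.
Then $\cJ^S(X^S)=0$, whereas $\min\cJ\geq1$.

\paragraph{General convex data fidelity terms}
If the condition of case~4 fails, then $M_S\geq c\sqrt S$ and $\Lambda_S\geq cS$ along a subsequence.
Let $n=m=2$, $\Tmax=4$ and $\mathcal{R}(x)=-x^1-\frac14\psi(x^2)$, where superscripts denote components.
Here, $\psi'$ is smooth and nondecreasing, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$.
The observations are $(0,0)$ and $(0,3)$, each with probability $\frac12$.
For every $\phi\in\cC_2$, the displacements $w=x-z$ of the two flows start at $0$ and solve
\[
\dot w\in-\partial\phi(w)+\big(1,\tfrac14\psi'(x^2)\big).
\]
The two forcing terms differ by at most $\frac14$.
By monotonicity, the two displacements differ by at most $1$ on $[0,4]$.

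Let $\tau=4/S$, and let $k$ be the least integer such that $B=2^{k-2}$ satisfies $B-\frac14\geq\sqrt{6S}$.
Define $\varrho,\Psi\in\cC_1$ by
\[
\varrho'(t)=\tfrac14+\clip_B\big(\tfrac{3t}{\tau}-\tfrac14\big),\qquad\Psi'(t)=\min\{\max\{t,0\},1\},
\]
and put
\[
\phi(w)=\varrho(w^2)+\Psi\big(w^1-1-\varrho(w^2)\big).
\]
The function $(t,t')\mapsto t'+\Psi(t-t')$ is convex, and it is nondecreasing in $t'$.
Hence $\phi\in\cC_2$.
From $\nabla\phi=(\Psi',(1-\Psi')\varrho')$ we see that the slope of $\phi$ is $O(B)=O(\sqrt S)$ and that its curvature is $O(\tau^{-1}+B^2)=O(S)$.
We now compute the explicit trajectories for large $S$.

For the observation $(0,0)$, we have $w_s^2=0$ and $w^1_{s+1}=w^1_s+\tau(1-\Psi'(w^1_s-1))\in[0,2]$.
Along a further subsequence, $w_S\to(w_*,0)$ with $w_*\leq2$.

For the observation $(0,3)$, consider the iteration as long as $|w_s^2|\leq1$ and the argument of $\Psi$ is nonpositive.
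Then $w^1_s=s\tau$, and $\pi_s=\frac3\tau w_s^2-\frac14$ obeys
\[
\pi_0=-\tfrac14,\qquad\pi_{s+1}=\pi_s-3\clip_B(\pi_s).
\]
Thus $|\pi_s|=2^{s-2}$ for $s\leq k$, and afterwards $\pi_s$ alternates between $-2\pi_k$ and $\pi_k$.
In particular, $|w_s^2|\leq\tau B\to0$.
For $s<k=O(\log S)$, we have $w_s^1\leq1$.
For $s\geq k$, we have $|w_s^2|\geq\frac\tau3(B-\frac14)$.
Since $\varrho(t)=\frac{3}{2\tau}|t|^2$ for $|t|\leq\frac\tau3(B-\frac14)$, this gives
\[
\varrho(w_s^2)\geq\tfrac\tau6\big(B-\tfrac14\big)^2\geq4\geq w_s^1.
\]
By induction, both provisos hold for all $s\leq S$, and $w_S\to(4,0)$.

We take the ground truths $(w_*,0)$ and $(4,3)$.
Then $\cJ^S(X^S)\to0$, whereas $\min\cJ\geq\frac12(4-w_*-1)\geq\frac12$.

\subsection{Euler--Newton scheme}\label{sub:EN}
We use the spline classes~\eqref{eq:spline}, where we may assume $M=2$ by scaling.
Suppose that $Sh_S$ is bounded along a subsequence.
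This covers the necessity in Corollary~\ref{cor:splines}.
It also covers case~5 of Theorem~\ref{thm:main}\,\ref{iii}: take $h_S=2/\min\{\Lambda_S,S\}$, and put $\Xi_S=\{0\}$ for the finitely many $S$ with $M_S<2\sqrt2$.
The example exploits that a narrow region of high curvature damps the Newton step and can trap a pixel.

\paragraph{The trap}
The function $\chi(u)=\sum_{j\geq2}\varphi(u-j)$ vanishes for $u\leq0$, equals $u^3/6$ on $[0,1]$ and equals $1$ for $u\geq3$.
Its derivative is a quadratic B-spline, so $0\leq\chi'\leq\frac34$.
For $\vartheta\in(0,1]$, let
\[
F_\vartheta(u)=\frac{1+\chi(u)}{1+\vartheta\chi'(u)}\geq\frac47.
\]
These functions are uniformly Lipschitz.
We can therefore fix $\vartheta_0\in(0,1]$ such that $u\mapsto u-\vartheta F_\vartheta(u)$ is increasing for all $\vartheta\leq\vartheta_0$.
Let $H_S$ be the least integer multiple of $h_S$ with $H_S\geq1/(\vartheta_0S)$, and let $\vartheta_S=1/(SH_S)\leq\vartheta_0$.
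Since $SH_S\leq1/\vartheta_0+Sh_S$, we have $\vartheta_S\to\vartheta>0$ along a further subsequence, and $F_{\vartheta_S}\to F_\vartheta$ uniformly.
For $0<u<\min\{1,3\vartheta\}$, we have $\chi(u)<\vartheta\chi'(u)$ and thus $F_\vartheta(u)<1$.
Hence
\[
\min F_\vartheta=F_\vartheta(u_*)=1-3\Delta\qquad\text{with }u_*\in(0,3)\text{ and }0<\Delta\leq\tfrac17.
\]

\paragraph{The training problem}
Let $n=m=2$, $A_\init=0$, $\Tmax=1$, $\overline z=(-1,-1)$ and $\overline y=(0,-4\Delta)$.
The regularizer is
\[
\mathcal{R}(x)=-\beta_1x^1-\beta_2x^2,\qquad\beta_1=1-2\Delta,\qquad\beta_2=1-4\Delta.
\]
For every $\rho\in\Xi$, the two pixels solve $\dot x^i\in\beta_i-\partial\rho(x^i+1)$ with $x^i(0)=0$.
By monotonicity, $|x^1-x^2|\leq2\Delta$ on $[0,1]$, and therefore $\min\cJ\geq\sqrt2\,\Delta$.

\paragraph{The discrete trajectories}
Let $t_S$ be the largest element of $h_S\Z$ with $t_S\leq1-4H_S$, and set
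\[
\rho'(t)=\sum_{j\in\Z}\sign(j)\,\varphi\big(\tfrac{t}{h_S}-j\big)+\chi\big(\tfrac{t-t_S}{H_S}\big)-\chi\big(\tfrac{-t-t_S}{H_S}\big).
\]
A quadratic B-spline is a nonnegative combination of the quadratic B-splines on any refinement of its knots.
Hence the coefficients of the second summand on the mesh $h_S\Z$ increase from $0$ to $1$, and $\rho\in\Xi_S$.
For large $S$ and $t\geq2h_S$, we have $\rho'(t)=1+\chi(u)$ and $\tau\rho''(t)=\vartheta_S\chi'(u)$, where $\tau=1/S$ and $u=(t-t_S)/H_S$.

For pixel $i$, let $y_s^i=x_s^i+\tau\beta_i$ and $u_s=(y^i_s+1-t_S)/H_S$.
Then $u_0\in[4,6]$.
As long as $y_s^i+1\geq2h_S$, the Euler--Newton scheme reads
\[
u_{s+1}=u_s+\vartheta_S\big(\beta_i-F_{\vartheta_S}(u_s)\big),
\]
and the right-hand side is increasing in $u_s$.

For the first pixel and large $S$, we have $F_{\vartheta_S}(u_*)<\beta_1<2=F_{\vartheta_S}(u_0)$.
The interval $[u_*,u_0]$ is therefore invariant, and $x^1_s=O(1/S)$ uniformly in $s$.

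For the second pixel and large $S$, we have $\beta_2\leq\min F_{\vartheta_S}-\Delta/2$.
Each step thus decreases $u_s$ by at least $\vartheta_S\Delta/2$ and by at most $2$.
After a number of steps that is bounded in $S$, we reach $u_s\leq0$, where $F_{\vartheta_S}=1$.
From then on, the pixel moves with velocity $\beta_2-1=-4\Delta$, so $x_s^2=-4\Delta s/S+O(1/S)$.

Since $4\Delta<1$, the proviso $y^i_s+1\geq2h_S$ holds throughout for both pixels.
We conclude that $x_S\to\overline y$ and $\cJ^S(X^S)\to0$.
This completes the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:splines}.\qed

\subsection{Optimality of the rates}\label{sub:rates}
For $G=0$, $\mathcal{R}(x)=\frac12|x|^2$ and $x_0=T=1$, all four schemes return $(1-\frac1S)^S$ instead of $e^{-1}$.
Hence the rate $1/S$ cannot be improved.

For all large $S$, the two data fidelity terms in Section~\ref{sub:explicit} produce an error of at least $\frac12$ for one of the observations.
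Their slopes are $O(S)$ and $O(\sqrt S)$, respectively.
For $\beta\in(0,1]$, replace $z$ by $\beta z$ and $\mathcal{E}$ by $\beta^2\mathcal{E}(\cdot/\beta)$.
This multiplies slopes and errors by $\beta$ and does not increase $L$.
Thus errors of order $M_S/S$ occur for $M_S\leq S$ in case~3, and errors of order $M_S/\sqrt S$ occur for $M_S\leq\sqrt S$ in case~4.
In particular, order one fails without the pixelwise structure already for two pixels and bounded slope.

For the Euler--Newton scheme, let $n=m=1$, $z=0$, $\mathcal{R}=0$, $T=1$ and $\Lambda_S\leq S$, and let $\delta>0$ be small.
Start from $G'=1$.
Successively for $s=0,\ldots,S-1$, add to $G''$ a smooth nonnegative bump with integral at most $\delta/S$ and maximum $\Lambda_S$ at the iterate $x_s$, keeping $G'$ unchanged to the right of the bump.
The iterates decrease by at least $\frac{1-\delta}{2S}$ per step, so sufficiently narrow bumps are disjoint and do not affect earlier steps.
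The final function satisfies $1-\delta\leq G'\leq1$, $0\leq G''\leq\Lambda_S$ and $G''(x_s)=\Lambda_S$ for $s<S$.
The flow covers a distance of at least $1-\delta$, and the scheme covers at most $(1+\Lambda_S/S)^{-1}$.
The error is therefore at least $\frac{\Lambda_S}{2S}-\delta$.

\section{Conclusion}
The consistency of shared prior learning requires neither smooth data fidelity terms nor a fixed finite-dimensional parametrization.
The semi-implicit and the row-action scheme converge with order one, uniformly over the admissible class.
The explicit and the Euler--Newton scheme require growth conditions, which we have determined exactly.
The condition for the Euler--Newton scheme is the more restrictive one, although this is a worst-case statement and does not conflict with the good empirical performance reported in~\cite{PKPE}.

Two limitations remain.
For non-orthogonal rows, the constant $K(A)$ can be exponential in the rank of $A$ and $K'(A)$ is not explicit, so the dimension-free estimates of cases~1, 4 and~5 may be more informative for large images.
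Moreover, Fr\'echet metrics such as $|t|^{1/2}$, which are not convex up to a function with Lipschitz derivative, are not covered.

\end{document}
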